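# On the Convergence Rate of the Outer Product of Canonical Gradients: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Quach and Li that the outer product of canonical gradients converges almost surely at the rate $h+h^{-1}\{\log n/(nh^p)\}^{1/2}$. We work in their exponential family model. We assume a compactly supported predictor with bounded density and nondegenerate local design, a twice continuously differentiable canonical parameter, a compact set of local coefficients, a well-defined target eigenspace, and a bounded kernel with four moments. One inequality for the exponential moment of the local loss replaces the analysis of the score and the information matrix. It also gives Fisher consistency and, for Lipschitz kernels, the uniform rates of the local estimates. The only conditions not contained in the original statements are the boundedness and Lipschitz conditions on the kernel. We show by example that those statements are false if these conditions are simply left out.

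## 1. Introduction

The Outer Product of Gradients of Xia, Tong, Li and Zhu (2002) reduces dimension by applying principal component analysis to the slopes of local linear regressions. Quach and Li (2021), cited below as QL, adapted it to categorical and ordinal responses by fitting local multivariate generalized linear models. They called the result the Outer Product of Canonical Gradients (OPCG). Our aim is to prove their main theorem by a short and elementary argument.

For a response $Y\in\mathbb R^m$ and a predictor $X\in\mathbb R^p$, the *central mean subspace* $\mathscr S_{E(Y|X)}$ of Cook and Li (2002) is the smallest space $\mathrm{span}(\beta)$ for which $E(Y|X)=E(Y|\beta^\top X)$. As usual, we suppose that it exists and has dimension $d$, with $1\le d<p$. Let $\eta$ consist of the $d$ leading eigenvectors of the expected outer product of the gradient of the canonical parameter. For sample size $n$ and bandwidth $h$, Theorem 5.2 of QL states that, under their regularity conditions,

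$$
\|\hat\beta_{\rm opcg}\hat\beta_{\rm opcg}^\top-\eta\eta^\top\|=O_{a.s.}(h+h^{-1}\delta_{ph}),\qquad \delta_{ph}=\sqrt{\log n/(nh^p)} .
$$

Their Theorem 5.1 gives the corresponding uniform rates for the local estimates. Their Theorems 4.1 and 4.2 are the population versions.

We prove all four results. The main theorem needs a bounded kernel, and the uniform sample rates need a Lipschitz one. QL ask for a twice continuously differentiable kernel without mentioning global bounds, but Section S.6 shows that some such bounds have to be understood. Our other regularity conditions follow from theirs (Proposition 3.1), and we allow a wider range of bandwidths.

The established route to such rates passes through the derivatives of the local likelihood. The argument of QL, which we know from the account in their main text and not from their online supplement, expands the population score in $h$ and bounds four remainder integrals. It then inverts the local information and applies Bernstein-type inequalities to both the score and the information. In other settings, Kong, Linton and Xia (2010) derive a full uniform Bahadur representation, and Muia (2026) controls the local likelihood, score and Hessian by entropy bounds. Convexity arguments (Hjort and Pollard, 1993; Fan, Heckman and Wand, 1995) shorten this route. They still call for a bias bound, a uniform bound on the score, and a uniform lower bound on the sample information.

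Here these steps are replaced by one scalar inequality about a single observation, Lemma 3.1. It bounds the exponential moment of the difference in local loss between a candidate fit and the Taylor polynomial of the truth. Because the expectation is taken over $X$ as well as $Y$, only the *population* design matrix appears. Jensen's inequality turns the lemma into Fisher consistency, and Markov's inequality on a grid turns it into the almost sure rate. No estimating equation, concentration of random matrices, truncation, preliminary consistency, or eigenvector perturbation theorem is needed.

The general device is not ours. Bounding an estimator through exponential moments of its contrast goes back at least to Ibragimov and Has'minskii (1981), and is used by Barron and Cover (1991) and Zhang (2006). The form closest to ours is Theorem 2.1 of Golubev and Spokoiny (2009). Polzehl and Spokoiny (2006) prove exponential inequalities for weighted likelihoods in exponential families. Our last step is a standard principal components argument; see Vu and Lei (2013) for trace inequalities of this kind. What we add is the observation that one application of the device handles the bias, the noise and the random design of OPCG together.

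Section 2 sets up the model and the estimator. Section 3 contains the assumptions, the key lemma and Fisher consistency. Section 4 states the convergence rates, and Section 5 concludes. The proofs are in the Supplementary Material that follows, where Sections S.1–S.3 form the proof of the main theorem.

## 2. Local Likelihood Function and the Estimator

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, which dominates the operator norm. A function is called $C^k$ on a compact set if it is the restriction of a $C^k$ function on a neighborhood of that set or, equivalently, on the whole space.

### 2.1. Multivariate generalized nonlinear model

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)$, where $X$ takes values in $\Omega_X\subset\mathbb R^p$. With respect to a measure $\nu$ that is not concentrated on a hyperplane, the conditional density of $Y$ is

$$
f_{Y|X}(y|x)=\exp[\theta(x)^\top y-b\{\theta(x)\}],\qquad b(t)=\log\int e^{t^\top y}\,d\nu(y). \tag{1}
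$$

Here $b$ is finite on an open convex set $\Theta$ that contains the values of $\theta(\cdot)$. In QL, $b$ is finite on $\Theta=\mathbb R^m$. Their leading examples are $b(t)=\log(1+\sum_j e^{t_j})$ for categorical responses and $b(t)=\log(1+\sum_j e^{t_1+\cdots+t_j})$ for ordinal responses.

We use the textbook facts that $b$ is smooth on $\Theta$, that its gradient $\dot b$ is the mean, and that its Hessian $\ddot b$ is the positive definite covariance matrix (Brown, 1986). Integrating (1) gives

$$
\log E(e^{v^\top Y}\mid X)=b\{\theta(X)+v\}-b\{\theta(X)\}\qquad\text{whenever }\theta(X)+v\in\Theta . \tag{2}
$$

Exponential moments are therefore part of the model and not an additional assumption.

### 2.2. Outer Product of Canonical Gradients

For a link function $\psi$, the map $\varphi=\dot b^{-1}\circ\psi^{-1}$ takes the linear predictor to the canonical parameter. We suppose that $\varphi$ is a $C^2$ diffeomorphism from an open set $H\subseteq\mathbb R^m$ onto $\Theta$. For the canonical link, $\varphi$ is the identity.

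Given a kernel $K$, a point $x\in\Omega_X$ and coefficients $c=(a,B)\in\mathbb R^m\times\mathbb R^{p\times m}$, the local loss is

$$
\ell(x,c;X,Y)=K\{(X-x)/h\}\,\{b(t)-t^\top Y\},\qquad t=\varphi\{a+B^\top(X-x)\}.
$$

Let $A$ be the parameter set for $c$. Let $\hat c(x)=(\hat a(x),\hat B(x))$ minimize $\sum_{i=1}^n\ell(x,c;X_i,Y_i)$ over $A$, and let $(a(h,x),B(h,x))$ minimize $E\ell(x,c;X,Y)$ over $A$. If there are several minimizers, any measurable choice will do. The targets of these minimizers are

$$
c_0(x)=(a_0(x),B_0(x)),\qquad a_0(x)=\varphi^{-1}\{\theta(x)\},\qquad B_0(x)=\partial a_0(x)^\top/\partial x .
$$

Under the canonical link, these are $\theta(x)$ and the canonical gradient $\dot\theta(x)=\partial\theta(x)^\top/\partial x$, as in the theorems of QL.

Finally, let $\hat\beta_{\rm opcg}$, $\eta(h)$ and $\eta$ consist of $d$ leading orthonormal eigenvectors of, respectively,

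$$
\hat\Lambda=\frac1n\sum_{j=1}^n\hat B(X_j)\hat B(X_j)^\top,\qquad 
\Lambda(h)=E\{B(h,X)B(h,X)^\top\},\qquad 
\Lambda=E\{\dot\theta(X)\dot\theta(X)^\top\}.
$$

## 3. Fisher Consistency

The setting of Section 2 is in force from now on. We make four assumptions.

**Assumption 1.** The set $\Omega_X$ is compact, $X$ has a bounded density $f_X$ that vanishes outside $\Omega_X$, and $\theta(\cdot)$ is $C^2$ on $\Omega_X$.

**Assumption 2.** The set $A$ is compact and contains $c_0(x)$ for every $x\in\Omega_X$. The loss is defined on $A$; that is, $a+B^\top(x'-x)\in H$ for all $(a,B)\in A$ and $x,x'\in\Omega_X$.

**Assumption 3.** The kernel $K$ is a bounded probability density with $\int K(u)\|u\|^4du<\infty$.

**Assumption 4.** There is a $\lambda>0$ such that, for all $x\in\Omega_X$ and $h\in(0,1)$,

$$
\int K(u)\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}1\\u\end{pmatrix}^{\!\top}f_X(x+hu)\,du\succeq\lambda I_{p+1}.
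$$

The next proposition compares these with the assumptions of QL, which are written in the canonical parametrization.

**Proposition 3.1.** *In the setting of QL, let $A$ be their compact parameter set containing the true coefficients, and let $K$ be bounded. Then their Assumptions 2–7 imply Assumptions 1–4 above.*

The second proposition identifies the limit. It is Proposition 4.1 of QL with the differentiability in part (b) made explicit, and we reprove it. Let $\beta$ be an orthonormal basis of $\mathscr S_{E(Y|X)}$. Since $\dot b$ is injective, $\theta(X)=G(\beta^\top X)$ almost surely for some Borel function $G$.

**Proposition 3.2.** *Suppose Assumption 1 holds.*

*(a) We have $\mathrm{span}(\Lambda)\subseteq\mathscr S_{E(Y|X)}$. Hence $\eta\eta^\top$ is uniquely defined if and only if $\Lambda$ has rank $d$, and it is then the projection onto $\mathscr S_{E(Y|X)}$.*

*(b) If $\beta^\top X$ has convex support and $G$ is $C^1$ on it, then $\Lambda$ has rank $d$.*

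By part (a), the rank condition in the theorems below says only that their target $\eta\eta^\top$ is well defined.

We come to the key inequality. Define the excess loss and a scaled squared distance by

$$
Z(x,c)=\ell(x,c;X,Y)-\ell(x,c_0(x);X,Y),\qquad 
\rho^2(x,c)=\|a-a_0(x)\|^2+h^2\|B-B_0(x)\|^2 .
$$

**Lemma 3.1.** *Under Assumptions 1–4, there are constants $\varepsilon,\gamma,C>0$ such that, for all $h\in(0,1)$, $x\in\Omega_X$ and $c\in A$,*

$$
\log E\,e^{-\varepsilon Z(x,c)}\le h^p\{Ch^4-\gamma\rho^2(x,c)\}.
$$

Its first consequence is Theorems 4.1 and 4.2 of QL.

**Theorem 3.1.** *Under Assumptions 1–4, as $h\downarrow0$,*

$$
\sup_{x\in\Omega_X}\|a(h,x)-a_0(x)\|=O(h^2),\qquad \sup_{x\in\Omega_X}\|B(h,x)-B_0(x)\|=O(h).
$$

*If $\Lambda$ has rank $d$, then also $\|\eta(h)\eta(h)^\top-\eta\eta^\top\|=O(h)$.*

## 4. Consistency and Convergence Rate

The sample results do not depend on Theorem 3.1. They need one more assumption.

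**Assumption 5.** The bandwidth $h=h_n$ is nonrandom, $h\to0$, and $nh^{p+2}/\log n\to\infty$.

This covers $h\propto n^{-\alpha}$ for every $0<\alpha<1/(p+2)$. Assumption 8 of QL requires $\alpha<1/(p+4)$.

**Theorem 4.1.** *Under Assumptions 1–5,*

$$
\max_{j\le n}\|\hat a(X_j)-a_0(X_j)\|=O_{a.s.}(h^2+\delta_{ph}),\qquad 
\max_{j\le n}\|\hat B(X_j)-B_0(X_j)\|=O_{a.s.}(h+h^{-1}\delta_{ph}).
$$

*If $K$ is also Lipschitz, the same rates hold for the suprema over all $x\in\Omega_X$.*

The last assertion is Theorem 5.1 of QL. The first suffices for their main result, Theorem 5.2, which we now state.

**Theorem 4.2.** *Under Assumptions 1–5, if $\Lambda$ has rank $d$, then*

$$
\|\hat\beta_{\rm opcg}\hat\beta_{\rm opcg}^\top-\eta\eta^\top\|=O_{a.s.}(h+h^{-1}\delta_{ph}).
$$

For the canonical link with $\Theta=\mathbb R^m$, the theorems also hold when the minimization is unconstrained. To see this, take for $A$ a closed ball with $c_0(\Omega_X)$ in its interior. The proofs bound all minimizers over $A$ at once, so eventually all of them are interior points. By convexity of the loss they are global minimizers. There is no global minimizer outside $A$, since the segment joining it to an interior one would contain a minimizer on the boundary of $A$.

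## 5. Conclusion

Under the assumptions above, the population and sample rates of OPCG both follow from Lemma 3.1. The argument uses only that the fitted coefficients have no larger local loss than the Taylor coefficients. For this reason it needs no symmetry of the kernel, no separate treatment of boundary points, and no convexity of the loss in the local coefficients. It gives rates only, and not the linear expansion that one would need for limiting distributions.

## Supplementary Material

### S.1. Proof of Lemma 3.1

Let $T\subset H$ be the compact set of all values $a+B^\top(x'-x)$ in Assumption 2. It contains $a_0(\Omega_X)$, and $\varphi$ is bi-Lipschitz on it. Choose a compact convex set $\Theta_0\subset\Theta$ with $\varphi(T)$ in its interior, and constants $\kappa,M>0$ with $\kappa I\preceq\ddot b\preceq MI$ on $\Theta_0$. Write

$$
\theta=\theta(X),\qquad t=\varphi\{a_0(x)+B_0(x)^\top(X-x)\},\qquad t+\Delta=\varphi\{a+B^\top(X-x)\},
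$$

and put $U=(X-x)/h$ and $w=\varepsilon K(U)$. Since $K$ and $\Delta$ are bounded, we can fix $\varepsilon>0$ so small that always $w\le\kappa/(2M)$ and $\theta+w\Delta\in\Theta_0$.

*Averaging over $Y$.* We have $-\varepsilon Z=w\Delta^\top Y-w\{b(t+\Delta)-b(t)\}$. By (2) and Taylor's theorem,

$$
\begin{aligned}
\log E(e^{-\varepsilon Z}\mid X)
&=b(\theta+w\Delta)-b(\theta)-w\{b(t+\Delta)-b(t)\}\\
&\le w\Delta^\top\{\dot b(\theta)-\dot b(t)\}+\tfrac12(Mw^2-\kappa w)\|\Delta\|^2\\
&\le w\{M\|\Delta\|\,\|\theta-t\|-\tfrac{\kappa}{4}\|\Delta\|^2\}\\
&\le w\{\tfrac{2M^2}{\kappa}\|\theta-t\|^2-\tfrac{\kappa}{8}\|\Delta\|^2\}.
\end{aligned}
$$

Since $a_0$ is $C^2$ and $\varphi$ is Lipschitz on $T$, $\|\theta-t\|$ is at most a constant times $\|X-x\|^2$. Since $\varphi^{-1}$ is Lipschitz on $\varphi(T)$, $\|\Delta\|$ is at least a constant times the distance between the two linear predictors. So there are constants $C_1,\gamma_1>0$ with

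$$
E(e^{-\varepsilon Z}\mid X)\le e^{S-V}, \tag{3}
$$

where

$$
S=C_1h^4K(U)\|U\|^4,\qquad V=\gamma_1K(U)\,\|a-a_0(x)+h\{B-B_0(x)\}^\top U\|^2 .
$$

*Averaging over $X$.* Since $K$, $A$ and $hU=X-x$ are bounded, $S$ and $V$ lie in a fixed interval $[0,R]$. From $(e^S-1)(1-e^{-V})\ge0$ and the mean value theorem,

$$
e^{S-V}\le e^S+e^{-V}-1\le1+e^RS-e^{-R}V .
$$

The density of $U$ is $h^pf_X(x+hu)$. Assumptions 1 and 3 therefore give $ES\le C_2h^{p+4}$ for a constant $C_2$. Assumption 4, applied to each of the $m$ coordinates, gives $EV\ge\gamma_1\lambda h^p\rho^2(x,c)$. Taking expectations in (3) and using $\log z\le z-1$ proves the lemma, with $C=e^RC_2$ and $\gamma=e^{-R}\gamma_1\lambda$. ∎

### S.2. Proof of Theorem 4.1

Take $n$ large enough that $1/n\le h<1$. Let $Z_i$ be $Z$ evaluated at $(X_i,Y_i)$, and set

$$
D_n(x,c)=nh^p\{\gamma\rho^2(x,c)-Ch^4\}-\varepsilon\sum_{i=1}^nZ_i(x,c).
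$$

For fixed $(x,c)$, Lemma 3.1 and independence give $Ee^{D_n(x,c)}\le1$. At a sample point we have $Ee^{D_n(X_j,c)}\le e^{\gamma\,\mathrm{diam}(A)^2}$. Indeed, given $X_j=x$, the lemma applies to the $n-1$ terms with $i\ne j$, and the $j$th term contributes a factor at most $1$ by (3), because $S=0$ for it.

Let $\Omega_n\subset\Omega_X$ and $A_n\subset A$ be $n^{-2}$-nets of polynomial size. The set $(\Omega_n\cup\{X_1,\ldots,X_n\})\times A_n$ then has at most $n^k$ points, for a constant $k$. By Markov's inequality and a union bound, the probability that $D_n$ exceeds $(k+2)\log n$ somewhere on this set is $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $n$.

To pass from the nets to all points, note that the functions $c_0(x)$, $\rho^2(x,c)$ and $\varphi\{a+B^\top(X_i-x)\}$ are bounded and Lipschitz on $\Omega_X\times A$, uniformly in $i$ and $h$. The function $t\mapsto b(t)-t^\top Y_i$ is bounded and Lipschitz on $\Theta_0$, with constants $O(1+\|Y_i\|)$. Also $\sum_i(1+\|Y_i\|)=O_{a.s.}(n)$ by the strong law, since $Y$ has bounded conditional mean and covariance.

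Hence $D_n$ is Lipschitz in $c$ with constant $O_{a.s.}(n)$. If $K$ is Lipschitz, then $D_n$ is also Lipschitz in $x$ with constant $O_{a.s.}(n/h)=O_{a.s.}(n^2)$. Rounding to the nets thus changes $D_n$ by $O_{a.s.}(1)$, and

$$
D_n(x,c)\le(k+2)\log n+O_{a.s.}(1).
$$

This holds uniformly on $\{X_1,\ldots,X_n\}\times A$, and uniformly on $\Omega_X\times A$ when $K$ is Lipschitz.

Now take $c=\hat c(x)$. Since $c_0(x)\in A$, we have $\sum_iZ_i(x,\hat c(x))\le0$. Therefore, uniformly over the same points $x$,

$$
\gamma\rho^2(x,\hat c(x))\le Ch^4+O_{a.s.}\Big(\frac{\log n}{nh^p}\Big).
$$

Both rates follow from the definition of $\rho$. ∎

### S.3. Proof of Theorem 4.2

Let $P=\eta\eta^\top$ and $\hat P=\hat\beta_{\rm opcg}\hat\beta_{\rm opcg}^\top$. By the chain rule, $\dot\theta(x)$ is $B_0(x)$ multiplied on the right by an invertible matrix. Hence $E\{B_0(X)B_0(X)^\top\}$ has the same null space as $\Lambda$, which is the null space of $P$. It follows that $PB_0(X)=B_0(X)$ almost surely. By the strong law, there is then a $\sigma>0$ such that, almost surely for large $n$,

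$$
\Lambda_n:=n^{-1}\sum_{j=1}^nB_0(X_j)B_0(X_j)^\top\succeq\sigma P .
$$

For a matrix-valued function $F$, write $\|F\|_n^2=n^{-1}\sum_j\|F(X_j)\|^2$, and let $r=\|\hat B-B_0\|_n$. Among orthogonal projections $Q$ of rank $d$, the leading eigenprojection $\hat P$ minimizes $\mathrm{tr}\{(I-Q)\hat\Lambda\}=\|(I-Q)\hat B\|_n^2$. Thus

$$
\|(I-\hat P)B_0\|_n\le\|(I-\hat P)\hat B\|_n+r\le\|(I-P)\hat B\|_n+r\le2r .
$$

Since $P$ and $\hat P$ have equal rank,

$$
\tfrac{\sigma}{2}\|\hat P-P\|^2=\sigma\,\mathrm{tr}\{(I-\hat P)P\}\le\mathrm{tr}\{(I-\hat P)\Lambda_n\}=\|(I-\hat P)B_0\|_n^2\le4r^2 .
$$

By Theorem 4.1, $r=O_{a.s.}(h+h^{-1}\delta_{ph})$. ∎

### S.4. Proof of Theorem 3.1

At the population minimizer $c$ we have $EZ(x,c)\le0$. By Jensen's inequality and Lemma 3.1,

$$
0\le-\varepsilon EZ(x,c)\le h^p\{Ch^4-\gamma\rho^2(x,c)\}.
$$

So $\rho^2(x,c)\le Ch^4/\gamma$, which gives the first two rates. For the third, repeat Section S.3 with $B(h,\cdot)$ in place of $\hat B$ and the law of $X$ in place of the empirical distribution. ∎

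### S.5. Proofs of the propositions

*Proof of Proposition 3.1.* Here $H=\Theta=\mathbb R^m$, so Assumption 2 holds. Assumption 3 follows from QL's Assumption 6 and the boundedness of $K$.

QL's Assumption 7(2) is a uniform positive lower bound on the matrices

$$
\int K(u)\left\{\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}1\\u\end{pmatrix}^{\!\top}\otimes\ddot b(a+hB^\top u)\right\}f_X(x+hu)\,du .
$$

Where the integrand is nonzero, the argument of $\ddot b$ lies in the compact set $T$ of Section S.1, so $\ddot b\preceq MI$ there. This gives Assumption 4.

It remains to check Assumption 1. By QL's Assumptions 2 and 4, $\Omega_X$ is compact, $\theta$ is continuous, and the joint density $f(x,y)=f_X(x)f_{Y|X}(y|x)$ is $C^2$ in $x$ on $\Omega_X$. By (1), $f_X$ is then continuous on $\Omega_X$, and hence bounded. For $x\in\Omega_X$, the top left entry in Assumption 4 and the reverse Fatou lemma give

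$$
\lambda\le\limsup_{h\to0}\int K(u)f_X(x+hu)\,du\le f_X(x).
$$

So $f(\cdot,y)$ is positive on $\Omega_X$. Choose affinely independent response values $y_0,\ldots,y_m$. The identities

$$
\theta(x)^\top(y_j-y_0)=\log f(x,y_j)-\log f(x,y_0),\qquad j=1,\ldots,m,
$$

show that $\theta$ is $C^2$ on $\Omega_X$. ∎

*Proof of Proposition 3.2.* We use the following fact. Suppose a $C^1$ function is constant on the intersection of a Borel set $\mathcal E$ with each line parallel to $v$. Then its derivative in direction $v$ vanishes almost everywhere on $\mathcal E$. Indeed, on each line the derivative vanishes except at the countably many isolated points of the intersection, and Fubini's theorem applies. We take $\mathcal E=\{x\in\Omega_X:\theta(x)=G(\beta^\top x)\}$, which has probability one.

(a) If $\beta^\top v=0$, the fact gives $v^\top\dot\theta(X)=0$ almost surely, so $\Lambda v=0$. This proves the inclusion. The $(d+1)$th eigenvalue of $\Lambda$ is therefore zero, and the other claims follow.

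(b) Applied to $\theta(x)-G(\beta^\top x)$, the fact gives $\dot\theta(X)=\beta\,\dot G(\beta^\top X)$ almost surely. If $\Lambda$ had rank less than $d$, some nonzero $z\in\mathbb R^d$ would satisfy $z^\top\dot G=0$ almost surely, and by continuity on the whole support of $\beta^\top X$. By convexity, $G$ would be constant along every chord parallel to $z$. Then $E(Y|X)$ would depend on only $d-1$ linear combinations of $X$, contradicting the minimality of $\mathscr S_{E(Y|X)}$. ∎

### S.6. The conditions on the kernel

This section is not used in the proofs. It shows that QL's Assumption 6, which asks for a symmetric $C^2$ density with finite moments and identity covariance, must be read as including global bounds.

In both examples, $X=(X^{(1)},X^{(2)})$ is uniform on $[0,1]^2$ and $Y=\theta(X)+\zeta$, with $\zeta$ standard normal and independent of $X$. The link is canonical and $h_n=n^{-1/20}$. The fit is then weighted least squares. Each kernel has all moments and dominates a multiple of a Gaussian density, so the remaining assumptions of QL hold.

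**Example 1: their Theorem 5.2 can fail for an unbounded kernel.** Let $\theta(x)=x^{(1)}$, so that $\eta=(1,0)^\top$. Put $q=\Pr(|\zeta|>2)/(4e)$ and $L^2=4/q$. Let $A$ consist of $a\in[0,1]$ and $B=(1,t)^\top$ with $|t|\le L$.

Fix $r,\mu>0$ and a symmetric kernel $K_0$ that is the standard Gaussian density plus a nonnegative smooth function of compact support. For each $n$, add to $K_0$ four identical smooth radial bumps of height $\mu nh^2$, centered at $(\pm r,0)$ and $(0,\pm r)$. Each is supported on a disc of area $1/(4nh^2)$ and has full height on half of that area. The added mass is at most $\mu$.

Condition on $X_1=x$, an interior point. With probability tending to $q$, exactly one of the points $(X_i-x)/h$ falls in the four discs, it receives the full height of a bump at $(0,\pm r)$, and its error satisfies $|\zeta_i|>2$. On this event, the derivative of the criterion in $t$, divided by $nh^3$, equals

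$$
\mp\mu r\{\zeta_i+\theta(x)-a\}+o_P(1)
$$

uniformly on $A$. The contribution of $K_0$ is $o_P(1)$ by its symmetry and Chebyshev's inequality. Since $|\theta(x)-a|\le1$, the leading term has constant sign on $A$ and modulus at least $\mu r$, which forces $|\hat t|=L$.

Hence $E\hat\Lambda_{22}\ge3$ for large $n$. Because $\hat\Lambda_{22}\le L^2$ and $\hat\Lambda_{11}=1$, we have $\hat\Lambda_{22}>\hat\Lambda_{11}$ with probability at least $2/L^2$. In that case $\mathrm{span}(\hat\beta_{\rm opcg})$ is more than $45^\circ$ from $\eta$.

Now iterate, starting from the Gaussian density. At stage $k$, take $r_k\ge k$ so large that the new bumps are out of reach of $(X_i-x)/h$ at all previously chosen sample sizes. Set $\mu_k=e^{-r_k}$, and then choose the sample size $n_k$ large. The limiting kernel is smooth and symmetric, has all moments, and has second moment matrix proportional to $I_2$. After normalizing it and rescaling $h$ by a constant, it satisfies QL's Assumption 6. Yet $\hat\beta_{\rm opcg}$ is not consistent along $n_k$.

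**Example 2: their Theorem 5.1 can fail for a bounded kernel.** Let $\theta$ be a smooth function of $x^{(1)}$ that is zero for $x^{(1)}\le1/2$ and positive otherwise. Let $A$ be a large ball centered at the origin. Choose a dense open set $\mathcal O\subset\mathbb R^2$ with $\int_{\mathcal O}e^{\|u\|}du<\infty$.

A finite intersection of dense open sets is dense. So for any $x_1,\ldots,x_n\in[0,1]^2$ there is a $\xi\in(0,1/4)^2$ with all $(x_i-\xi)/h_n\in\mathcal O$, and the same $\xi$ works on a closed neighborhood of this configuration. By compactness, there are a measurable choice $\xi_n=\xi_n(X_1,\ldots,X_n)$ and a nonrandom compact set $\mathcal O_n\subset\mathcal O$ that contains all $(X_i-\xi_n)/h_n$.

The set $F=\bigcup_n\{u\in\mathcal O_n:\|u\|\ge1/(4h_n)\}$ is closed, so there is a smooth $\chi$ with $1_F\le\chi\le1_{\mathcal O}$. Let $K(u)$ be $\omega\{\chi(u)+\chi(-u)\}$ plus a multiple of a centered Gaussian density. For small $\omega>0$, the Gaussian part can be chosen so that $K$ is a density with identity covariance. This kernel is bounded and satisfies QL's Assumption 6.

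The weights $w_i=K\{(X_i-\xi_n)/h_n\}$ are bounded and depend only on the predictors. They are at least $\omega$ whenever $\theta(X_i)>0$. Hence

$$
n^{-1}\sum_{i=1}^nw_iY_i\ge\omega E\theta(X)+o_P(1).
$$

Uniform consistency would give $\hat c(\xi_n)\to0$, because $c_0(\xi_n)=0$. The first-order condition in $a$ would then force $n^{-1}\sum_iw_iY_i\to0$, which contradicts $E\theta(X)>0$.

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**, 1034–1054.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Annals of Statistics* **30**, 455–474.

Fan, J., Heckman, N. E. and Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *Journal of the American Statistical Association* **90**, 141–150.

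Golubev, Y. and Spokoiny, V. (2009). Exponential bounds for minimum contrast estimators. *Electronic Journal of Statistics* **3**, 712–746.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26**, 1529–1564.

Muia, M. N. (2026). Uniform asymptotic theory for local likelihood estimation of covariate-dependent copula parameters. arXiv:2601.01345.

Polzehl, J. and Spokoiny, V. (2006). Propagation-separation approach for local likelihood estimation. *Probability Theory and Related Fields* **135**, 335–362.

Quach, H. and Li, B. (2021). On forward sufficient dimension reduction for categorical and ordinal responses. arXiv:2102.06002.

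Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics* **41**, 2905–2947.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B* **64**, 363–410.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory* **52**, 1307–1321.
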